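# Convex Learning in the Presence of Outliers: the Computational Price of Median-of-Means Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a Median-of-Means (MoM) estimate of the risk tolerates a fraction $\varepsilon$ of outliers at a cost of order $\sigma\sqrt\varepsilon$ in excess risk, where $\sigma$ bounds the $L^2$ norm of the loss. This cost does not depend on the number $p$ of parameters. We determine what remains of this guarantee when the loss is convex and the learner must be efficient in the oracle model of convex optimization. Up to a factor $p^{o(1)}$, the cost becomes $\sigma\min(1,\sqrt{p\varepsilon})$. The lower bound is unconditional, holds for every sample size, and applies to all algorithms making $\exp(p^{o(1)})$ queries, including MoM gradient descent. With moments of order $q$, the rate $\varepsilon^{1-1/q}$ becomes $(p\varepsilon)^{1-1/q}$. On clean heavy-tailed data, the same factor $p$ multiplies the confidence term $\log(1/\delta)/n$. A polynomial-time cutting-plane method attains these rates with no assumption on gradients. If the loss is bounded on the inliers, the gap vanishes and the same method has error linear in $\varepsilon$. All results extend to pairwise learning.

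## 1. Introduction

Convex losses are used in machine learning because their empirical averages can be minimized efficiently. These averages are fragile, since one corrupted observation can move their minimizer anywhere. A well-studied remedy is to minimize a robust estimate of the risk instead. This restores the statistical guarantees, but the criterion is no longer convex. This article asks how much robustness is compatible with efficient computation.

Let $\mathcal U\subset\mathbb R^p$ be a convex body with $B(u_0,r)\subset\mathcal U\subset B(u_0,D)$, where $u_0,r,D$ are known. Let $\ell:\mathbb R^p\times\mathcal Z\to\mathbb R_+$ be convex in its first argument. For $Z\sim P$, the risk is $\mathcal R(u)=\mathbb E\,\ell(u,Z)$, and $u^*$ denotes a minimizer over $\mathcal U$. The excess risk is $\mathcal E(u)=\mathcal R(u)-\mathcal R(u^*)$, with $\mathcal E=+\infty$ outside $\mathcal U$. Robust risk estimation only needs control of the *values* of the loss.

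**Assumption 1.** For some $q\in[2,\infty]$ and $\sigma>0$, we have $\|\ell(u,Z)\|_{L^q(P)}\le\sigma$ for every $u\in\mathcal U$.

**Assumption 2.** The sample $Z_1,\dots,Z_n$ is obtained from an i.i.d. sample $Z_1^\circ,\dots,Z_n^\circ$ of law $P$ by replacing at most $\varepsilon n$ observations arbitrarily.

Throughout, $n,p\ge2$, the confidence parameter is $\delta\in(0,1/4]$, and $c,C,C_0$ denote positive absolute constants. We write
$$\tau=\varepsilon+\frac{\log(1/\delta)}{n},\qquad \Delta=\sqrt{\frac{p\log n+\log(1/\delta)}{n}}.$$

The MoM estimate of $\mathcal R(u)$ splits the sample into $K$ blocks of size $\lfloor n/K\rfloor$ and takes the median of the block averages of $\ell(u,\cdot)$. Bounds of the following kind are well known (Brownlees et al., 2015; Lecué et al., 2020; Mathieu and Minsker, 2021; Oliveira and Resende, 2023). A short proof of this version is in Appendix B.2.

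**Proposition 1.** *Under Assumptions 1 and 2, some estimator $\hat u$ satisfies, with probability at least $1-\delta$,*
$$\mathcal E(\hat u)\le C\sigma\big(\varepsilon^{1-1/q}+\Delta\big).\tag{1}$$
*For $q=2$, one may take a MoM minimizer over a finite subset of $\mathcal U$.*

This subset has exponential size. In practice one runs MoM gradient descent (Lecué et al., 2020), which reshuffles the data at each step and follows the gradient of the median block. Laforgue, Staerman and Clémençon (2021), whose article is our starting point, extend the statistical theory and the algorithm to pairwise losses. In both works, convergence is proved without a rate, under assumptions on the landscape of the MoM criterion averaged over partitions. Whether any efficient algorithm attains (1) for convex losses is left open.

We show that none does, and we identify the loss.

- **Lower bound.** For finite $q$, every algorithm making $\exp(p^{o(1)})$ queries has worst-case excess risk at least of order $\sigma\min(1,p^{1-o(1)}\tau)^{1-1/q}$ (Theorems 1 and 2).
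- **Upper bound.** A polynomial-time algorithm attains $C\sigma((p\tau)^{1-1/q}+\Delta)$, without knowing $\sigma$ or $q$ (Theorem 3).
- **Bounded inliers.** For $q=\infty$, this algorithm attains (1) itself (Theorem 3).

Laforgue et al. (2021) observe that, for one scalar mean, MoM is about as accurate as one clean block. For learning, (1) is much better than that, since a block of size $1/\tau$ only gives the rate $\sigma\sqrt{p\tau}$. Our results for $q=2$ show that their observation becomes true of learning once computation is taken into account: in the worst case, an efficient learner gains at most a factor $p^{o(1)}$ over training on one clean block.

Section 2 presents the lower bounds, and Section 3 the algorithms and the pairwise case. Proofs are in the Appendix.

**Related Works.** The Euclidean mean can be estimated efficiently at sub-Gaussian rates, also under contamination (Hopkins, 2020; Diakonikolas et al., 2020). Applying robust mean estimators to gradients gives efficient learners (Diakonikolas et al., 2019; Prasad et al., 2020). The sharpest result of this kind that we know is by Gao et al. (2025). For smooth risks and gradient covariance at most $\sigma_\nabla^2I$, their contamination term is $D\sigma_\nabla\sqrt\varepsilon$. Assumption 1 does not control $D\sigma_\nabla$, and our results show that assumptions on gradients cannot be traded for assumptions on values without loss.

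Known hardness results for robust mean estimation are conditional or concern statistical queries (Diakonikolas et al., 2017; Hopkins and Li, 2019). Query lower bounds for approximately convex functions (Singer and Vondrák, 2015; Risteski and Li, 2016) are closer in spirit. They concern an algorithm that sees one perturbed function, whereas ours may inspect every convex summand and its gradient.

## 2. Lower Bounds for Efficient Learning in the Presence of Outliers

### 2.1. Query Lower Bounds

We use the black-box model of Nemirovsky and Yudin (1983), with a strong oracle for the domain.

- A *loss query* $(u,i)$ returns $\ell(u,Z_i)$ and a subgradient at $u$.
- A *domain query* is a convex function $f:\mathbb R^p\to\mathbb R$, and returns a minimizer of $f$ over $\mathcal U$.

Domain queries include projection, linear optimization and, when the loss is known, exact weighted empirical risk minimization. The choice of subgradients and minimizers is part of the instance. Algorithms may be randomized, and the lower bounds allow unlimited computation between queries.

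For $q<\infty$ and a budget $T\ge p$, set
$$L=2q\log T,\qquad p_T=p\,\exp\Big(-23\sqrt{\log p\,\log L}\Big).$$
For fixed $q$, we have $p_T=p^{1-o(1)}$ whenever $T=\exp(p^{o(1)})$. The constant $23$ is not optimized.

**Theorem 1.** *Let $q\in[2,\infty)$ and $p_T\ge1$. Fix $\sigma,n,\varepsilon,\delta$ and the loss $\ell(u,z)=\langle u,z\rangle_+$. Consider any algorithm that sees the whole sample and makes at most $T$ domain queries. There is an instance satisfying Assumptions 1 and 2, with $D/r\le p^2$, on which its output satisfies*
$$\mathcal E(\hat u)\ge\frac{\sigma}{30}\min(1,p_T\,\tau)^{1-1/q}\tag{2}$$
*with probability greater than $\delta$.*

*If $\varepsilon\ge\log(1/\delta)/n$, this probability is at least $1/2$, and the positions and values of the outliers are independent of the clean sample. Otherwise the instance has no outliers.*

The difficulty does not have to lie in the constraint set. If the moments are centered, it can be placed entirely in the loss.

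**Assumption 3.** For every $u\in\mathcal U$, we have $\|\ell(u,Z)-\mathcal R(u)\|_{L^q(P)}\le\sigma$.

**Theorem 2.** *Let $q\in[2,\infty)$ and $p_T\ge1$, and let $\mathcal U$ be the Euclidean unit ball or all of $\mathbb R^p$. For every algorithm making at most $T$ loss queries, there is an instance with a convex loss, satisfying Assumptions 2 and 3, on which (2) holds with probability greater than $\delta$. The second paragraph of Theorem 1 still applies, and $\mathcal R\le np^4\sigma$ on the unit ball.*

The proofs are in Appendices B.4 and B.5.

**Tolerated proportion of outliers.** When $\varepsilon\ge1/p_T$, the bound (2) equals $\sigma/30$. Under Assumption 1, every point of $\mathcal U$ has excess risk at most $\sigma$. A fraction $p^{-1+o(1)}$ of outliers therefore makes efficient learners no better, up to a constant, than ignoring the data. At that contamination level and with $n=p^3$, the MoM minimizer has excess risk at most $\sigma p^{-1/2+o(1)}$ at constant confidence.

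**Clean data.** For $\varepsilon=0$ and $q=2$, the bound (1) involves the sum $p+\log(1/\delta)$, and (2) involves the product $p\log(1/\delta)$. Sub-Gaussian confidence is thus available for convex learning, but not efficiently.

**MoM descent.** Theorem 2 covers MoM gradient descent for every choice of blocks, step sizes and reshuffling rule. It also covers the descent–ascent variant, for which Chinot et al. (2020) note the lack of guarantees. It does not contradict the convergence theorems cited above, which put no bound on the number of steps.

### 2.2. A Kernel Whose Positive Part Is Hidden

We hide the optimum as an extreme point of a convex set, in the manner of oracle lower bounds for volume (Bárány and Füredi, 1987). At this point the inliers have zero loss and the outliers have a very large loss. At every point that the algorithm can find, the moments of the loss must look normal, outliers included. The main difficulty is to achieve this with a fraction of outliers close to $1/p$. Affine losses cannot do it (Remark 1).

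Our construction is a polynomial in two-sample $U$-statistics. Let $\mu$ be the uniform law on $\Omega=[N]^{k\times m}$, with $k\ge2$. For $x,y\in\Omega$, define
$$U_j(x,y)=\frac N{m^2}\sum_{a,b\le m}\mathbf 1\{x_{ja}=y_{jb}\},\qquad A=2\sum_{j=1}^k\prod_{l\ne j}U_l-(2k-1)\prod_{l=1}^kU_l.$$

**Proposition 2.** *Set $H=2kN^k$ and $\omega=k(m^2/N)^{k-1}$.*

1. *We have $A(x,y)=\langle\phi(x),\psi(y)\rangle$, where $\psi(y)\in\mathbb R^{N^k}$ is a probability vector and $\|\phi(x)\|_\infty\le H$.*
2. *For every $y$, $\mathbb E_{x\sim\mu}A(x,y)=1$ and $\mu\{x:A(x,y)\ne0\}\le\omega$.*
3. *Let $L\ge\log(4H)$ and $m\ge512k^4L$. If $\mu(X),\mu(Y)\ge e^{-L}$, then the average of $A$ over $X\times Y$ is at most $2$.*

Each column of $A$ has mean one and lives on a set of measure at most $\omega$, yet no large rectangle reveals a large positive value. The reason is as follows. A rectangle can inflate the $j$-th positive term by forcing collisions in all rows other than $j$. If it is large, it cannot also prevent collisions in row $j$. The negative term is then inflated too, and it has the larger coefficient. The proof is in Appendix B.3.

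## 3. Polynomial-Time Guarantees for Convex and Pairwise Learning

An outlier can have an ordinary loss at the current point and still steer the descent away from the optimum. We therefore rank observations by the largest value of their tangent plane on the region still under consideration. Algorithm 1 inserts this rule into the randomized center-of-gravity method of Bertsimas and Vempala (2004).

> **Algorithm 1: Trimmed Cutting Planes**
>
> **Input:** the sample and a trimming level $K$. If $K\ge n$ or $\Delta>1$, return $u_0$.
>
> Set $\mathcal U_1=\mathcal U$, $J=\lceil3\log(3n^p)\rceil$ and $m_0=\lceil C_0n^4\rceil$. For $t=1,\dots,J$:
>
> 1. Let $c_t$ be the average of $m_0$ independent uniform points of $\mathcal U_t$.
> 2. Query the tangent planes $a_i(u)=\ell(c_t,Z_i)+\langle g_i,u-c_t\rangle$ for $i\le n$.
> 3. Compute the scores $s_i=\max_{\mathcal U_t}a_i$ approximately, as numbers $\tilde s_i\in[s_i/2,s_i]$.
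> 4. Discard the $K$ largest $\tilde s_i$, and set $\bar a_t=\frac1n\sum_{i\text{ kept}}a_i$.
> 5. Set $\mathcal U_{t+1}=\mathcal U_t\cap\{\bar a_t\le\bar a_t(c_t)\}$. If $\bar a_t$ is constant, cut along any hyperplane through $c_t$.
>
> **Return** the point $c_t$ with the smallest $\bar a_t(c_t)$.

**Theorem 3.** *Algorithm 1 can be implemented with a number of loss queries, projections and arithmetic operations polynomial in $n$, $p$ and $\log(D/r)$. Under Assumptions 1 and 2, each of the following holds with probability at least $1-\delta$.*

1. *If $q<\infty$ and $K=\lceil C_0(pn\tau+p\log n)\rceil$, then*
$$\mathcal E(\hat u)\le C\sigma\big((p\tau)^{1-1/q}+\Delta\big).\tag{3}$$
2. *If $q=\infty$ and $K=\lceil n\tau\rceil$, then*
$$\mathcal E(\hat u)\le C\sigma(\varepsilon+\Delta).\tag{4}$$

The proof is in Appendix B.6. No Lipschitz or smoothness constant enters the error or the running time.

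**Optimality.** Suppose $n=\exp(p^{o(1)})$. For $q=2$, the right side of (3) is at most $C\sigma\sqrt{p\tau\log n}$. Together with the trivial bound $\sigma$, this matches (2) up to $p^{o(1)}$, for all $\varepsilon$ and $\delta$. For $q>2$, the first term of (3) matches (2), and $\sigma\Delta$ is already present in (1).

The finite-variance case of Theorem 2 is also tight, as long as its bound is below $\sigma$. Here we train on each block separately and select a candidate by MoM, a scheme used for heavy tails by Hsu and Sabato (2016) and Holland (2021) with various selection rules.

**Proposition 3.** *Suppose that Assumptions 2 and 3 hold with $q=2$, and that $\mathcal R\le G\sigma$ on the convex body $\mathcal U$, for a known $G\ge1$. If $p\tau\log(nG)\le c$, an algorithm polynomial in $n$, $p$ and $\log(GD/r)$ achieves, with probability at least $1-\delta$,*
$$\mathcal E(\hat u)\le C\sigma\sqrt{p\tau\log(nG)}.$$

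**Pairwise learning.** Consider a convex loss $\ell(u,z,z')$, with the moment assumptions taken under $P\otimes P$. Grouping the sample into $\lfloor n/2\rfloor$ disjoint pairs gives i.i.d. observations, of which at most $\varepsilon n$ are corrupted. Theorem 3 and Proposition 3 therefore hold with other constants. Conversely, the loss $(\ell(u,z)+\ell(u,z'))/2$ has the same risk as $\ell$ and no larger moments. Theorems 1 and 2 thus extend to pairwise losses, a pairwise query counting as two.

In particular, take a convex pairwise loss bounded by $M$ on the inliers only, which is the boundedness assumption of Laforgue et al. (2021). Then (4) gives excess risk $CM(\varepsilon+\Delta)$ in polynomial time, with no condition on the landscape. Their bound, which covers general VC classes, is at least of order $M\sqrt\varepsilon$ on its range of confidence levels.

## 4. Conclusion

For convex losses with a finite moment of order $q\ge2$, efficiency multiplies the proportion of outliers by $p^{1-o(1)}$. The dimension-free robustness of MoM minimizers therefore cannot be reached by any efficient black-box method. It can be reached when the loss is bounded on the inliers. Our lower bounds are worst-case statements in the oracle model, and do not exclude better algorithms for particular explicit problems. The exact size of the $p^{o(1)}$ factor and the case of sub-Gaussian losses remain open.

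## A. Summary of the Rates

The table gives the contamination term of the excess risk, in units of $\sigma$. In the first two rows, the last column is tight up to a factor $p^{o(1)}$.

| Loss on the inliers | Unlimited computation | Polynomial time |
|---|---|---|
| Bounded in $L^2$ | $\sqrt\varepsilon$ | $\min(1,p\varepsilon)^{1/2}$ |
| Bounded in $L^q$, $2<q<\infty$ | $\varepsilon^{1-1/q}$ | $\min(1,p\varepsilon)^{1-1/q}$ |
| Bounded almost surely | $\varepsilon$ | $\varepsilon$ |

## B. Technical Proofs

### B.1. Elementary Tools

Let $\nu$ be the uniform probability on $\mathcal U$. Define the truncated empirical risk of the *clean* sample by
$$\widehat{\mathcal R}_b(u)=\frac1n\sum_{i=1}^n\min\{\ell(u,Z_i^\circ),b\}.$$

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold, and fix $u\in\mathcal U$ and $x>0$.*

*(a) For any $b>0$, with probability at least $1-e^{-x}$,*
$$\widehat{\mathcal R}_b(u)\le\mathcal R(u)+\sigma\sqrt{2x/n}+bx/n.$$

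*(b) If $b=\sigma\rho^{-1/q}$ with $\rho>0$, then with probability at least $1-e^{-x}$,*
$$\widehat{\mathcal R}_b(u)\ge\mathcal R(u)-\sigma\rho^{1-1/q}-\sigma\sqrt{2x/n}.$$

*(c) Let $4\varepsilon n<K\le n$. Outside an event of probability at most $e^{-K/32}$, determined by the clean sample, the MoM estimate with $K$ blocks is within $4\sigma\sqrt{K/n}$ of $\mathcal R(u)$. This part only requires $\operatorname{Var}\ell(u,Z)\le\sigma^2$.*

*Proof.* Part (a) is Bernstein's inequality.

For (b), the truncation bias is at most $\sigma^qb^{1-q}=\sigma\rho^{1-1/q}$, and it vanishes if $q=\infty$. Apply Chernoff's method with the bound $\mathbb Ee^{-tY}\le\exp(-t\mathbb EY+t^2\mathbb EY^2/2)$, valid for $Y,t\ge0$.

For (c), Chebyshev's inequality shows that a clean block average misses the stated interval with probability at most $1/8$. By Hoeffding's inequality, at most $K/4$ of them do so, except with probability $e^{-K/32}$. The outliers change fewer than $K/4$ further blocks. ∎

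We also use a max-information argument (Dwork et al., 2015). Let $\mathcal B\subset\mathcal U$ be a set determined by the clean sample, with $\mathbb P(u\in\mathcal B)\le\beta$ for each fixed $u$. Let $v$ be a random point whose conditional density with respect to $\nu$, given the clean and contaminated samples, is at most $\Gamma$. By Fubini's theorem,
$$\mathbb P(v\in\mathcal B)\le\Gamma\,\mathbb E\,\nu(\mathcal B)\le\Gamma\beta.\tag{5}$$

### B.2. Proof of Proposition 1

Since $\mathcal E\le\sigma$ on $\mathcal U$, we may assume that $\varepsilon+\Delta$ is below a small absolute constant. The set
$$\mathcal V=(1-1/n)u^*+\mathcal U/n$$
has $\nu(\mathcal V)=n^{-p}$, and $\mathcal E\le\sigma/n$ on it by convexity. Draw a set $\mathcal N$ of $\lceil n^p\log(2/\delta)\rceil$ independent points from $\nu$. It meets $\mathcal V$ with probability at least $1-\delta/2$.

Put $x=\log(4|\mathcal N|/\delta)\le Cn\Delta^2$, $\rho=\varepsilon+x/n$ and $b=\sigma\rho^{-1/q}$. Minimize over $\mathcal N$ the observed average of $\min(\ell,b)$, which is within $\varepsilon b$ of $\widehat{\mathcal R}_b$. Lemma 1(a,b) and a union bound give (1). For $q=2$, one may use Lemma 1(c) instead, with $K=\lceil32(\varepsilon n+x)\rceil$. ∎

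### B.3. Proof of Proposition 2

**Claim 1.** Let $\hat x_j$ and $\hat y_j$ be the empirical distributions on $[N]$ of the $j$-th rows of $x$ and $y$. Then $U_j=N\langle\hat x_j,\hat y_j\rangle$. For $v\in[N]^k$, take
$$\psi(y)_v=\prod_l\hat y_l(v_l),\qquad \phi(x)_v=2\sum_j\prod_{l\ne j}\big(N\hat x_l(v_l)\big)-(2k-1)\prod_l\big(N\hat x_l(v_l)\big).$$
Then $\langle\phi(x),\psi(y)\rangle=A(x,y)$, and $\phi(x)_v$ is a difference of two numbers in $[0,H]$.

**Claim 2.** For fixed $y$, the $U_j$ are independent with mean one, so $A$ has mean $2k-(2k-1)=1$. Each $U_j$ is nonzero with probability at most $m^2/N$, and $A\ne0$ requires at least $k-1$ nonzero factors.

**Claim 3.** We use the decomposition into dense sources of Göös et al. (2016). Related one-sided inequalities on rectangles appear in communication complexity (Razborov, 1992; Chakrabarti and Regev, 2012).

Put $\eta=1/(16k^2)$, so that $2L/\eta\le\eta m$. Call a nonempty set $X'\subset\Omega$ *regular* if there is a set $F\subset[k]\times[m]$ of at most $\eta m$ coordinates such that:

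- $x_F$ is constant on $X'$;
- for $x$ uniform on $X'$, every $I$ disjoint from $F$ and every $v\in[N]^I$, we have $\mathbb P(x_I=v)\le(e^\eta/N)^{|I|}$.

Coordinates in $F$ are called fixed, and the others free.

*Step 1: reduction to regular sets.* Every $X_0$ with $\mu(X_0)\ge e^{-2L}$ contains a regular set. To see this, let $x$ be uniform on $X_0$, and choose $F$ maximal such that $\mathbb P(x_F=v)\ge(e^\eta/N)^{|F|}$ for some $v$. The empty set qualifies, so $F$ exists. Since $\mathbb P(x_F=v)\le e^{2L}N^{-|F|}$, we have $|F|\le2L/\eta$. By maximality, $\{x\in X_0:x_F=v\}$ is regular.

Removing such sets repeatedly partitions $X$ into regular sets and a remainder of measure less than $e^{-2L}\le e^{-L}\mu(X)$. Do the same for $Y$. Since $|A|\le H$, the remainders contribute at most $2He^{-L}\le1/2$ to the average of $A$. It remains to prove that $\mathbb EA\le3/2$ when $x$ and $y$ are independent and uniform on regular sets.

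*Step 2: approximate factorization.* Write $U_j=h_j+V_j$, where $h_j$ collects the pairs $(a,b)$ for which both $x_{ja}$ and $y_{jb}$ are fixed. Thus $h_j\ge0$ is deterministic. We claim that
$$\Big|\mathbb E\prod_{j\in I}V_j-1\Big|\le\xi:=2\eta k\qquad\text{for all }I\subset[k].\tag{6}$$
This expectation is $m^{-2|I|}$ times a sum of terms
$$N^{|I|}\,\mathbb P\big(x_{ja_j}=y_{jb_j}\text{ for all }j\in I\big),$$
in which every pair has at least one free coordinate.

For the upper bound, let $I_1$ be the set of $j\in I$ for which $x_{ja_j}$ is free. The equalities indexed by $I\setminus I_1$ prescribe the values of free coordinates of $y$, so they have probability at most $(e^\eta/N)^{|I\setminus I_1|}$. Given $y$, those indexed by $I_1$ have probability at most $(e^\eta/N)^{|I_1|}$. Each term is therefore at most $e^{\eta k}\le1+\xi$.

For the lower bound, keep only the terms in which all coordinates are free. They form a fraction at least $1-2\eta$ of the $m^{2|I|}$ choices. Such a term equals $\int fg$, where $f,g\le e^{\eta k}$ are the densities of $(x_{ja_j})_{j\in I}$ and $(y_{jb_j})_{j\in I}$ with respect to the uniform law on $[N]^I$. From $\int(e^{\eta k}-f)(e^{\eta k}-g)\ge0$ we get
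$$\int fg\ge1-(e^{\eta k}-1)^2\ge1-\eta k.$$
As $(1-2\eta)(1-\eta k)\ge1-\xi$, this proves (6).

*Step 3: cancellation.* Expanding products and using $h_j\ge0$, (6) gives
$$(1-\xi)\prod_{j\in I}(1+h_j)\le\mathbb E\prod_{j\in I}U_j\le(1+\xi)\prod_{j\in I}(1+h_j).$$
Put $\Pi=\prod_j(1+h_j)$ and $\theta=\sum_jh_j/(1+h_j)$. Since $4k\xi=1/2$,
$$\mathbb EA\le\Pi\big[2(1+\xi)(k-\theta)-(2k-1)(1-\xi)\big]\le\Pi\,(3/2-2\theta).$$
If $\theta\ge3/4$, this is nonpositive. Otherwise,
$$\frac1\Pi=\prod_j\Big(1-\frac{h_j}{1+h_j}\Big)\ge1-\theta,$$
so $\mathbb EA\le(3/2-2\theta)/(1-\theta)\le3/2$. ∎

### B.4. Proof of Theorem 1

**Step 1: parameters.** We have $L\ge4\log p>e$. The hypothesis $p_T\ge1$ means that $\log p\ge529\log L$, so in fact $L\ge2000$. Choose
$$k=\Big\lceil\sqrt{\log p/\log L}\Big\rceil,\qquad N=\lfloor p^{1/k}\rfloor,\qquad m=\lceil512k^4L\rceil.$$
Then $2\le k\le2\sqrt{\log p/\log L}\le\sqrt L$, $m\le L^4$ and $H\le2kp\le p^2$. Hence $e^L\ge H^q\ge4H$, and Proposition 2 applies. Moreover,
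$$\log\frac1\omega\ge\log p-\frac{\log p}k-k\log(2m^2)-\log k\ge\log p-21\sqrt{\log p\,\log L}.$$
It follows that
$$\omega\le\frac1{L^2p_T}\le\frac1{144}.\tag{7}$$
Pad $\phi$ and $\psi$ with zeros so that they take values in $\mathbb R^p$.

**Step 2: the domains.** Let $\bar\psi_Y$ be the average of $\psi$ over $Y\subset\Omega$, and set
$$\mathcal K_0=\operatorname{conv}\{\bar\psi_Y:\mu(Y)\ge e^{-L}\},\qquad\mathcal K_y=\operatorname{conv}\big(\mathcal K_0\cup\{\psi(y)\}\big).$$
The set $\mathcal K_0$ is a zonoid trimmed region (Koshevoy and Mosler, 1997). With $r=1/(4H\sqrt p)$, define $\mathcal U_0=\mathcal K_0+B(0,r)$ and $\mathcal U_y=\mathcal K_y+B(0,r)$. All these bodies lie between $B(u_0,r)$ and $B(u_0,2)$, where $u_0=\bar\psi_\Omega$, and $2/r\le16kp^{3/2}\le p^2$. Note that $|\langle\phi(x),v\rangle|\le1/4$ whenever $\|v\|\le r$.

Let $\mu(Y)\ge e^{-L}$. By Proposition 2(3), the set $\{x:\langle\phi(x),\bar\psi_Y\rangle>2\}$ has measure less than $e^{-L}$. By convexity and Proposition 2(2), every $w\in\mathcal K_0$ therefore satisfies
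$$\big\|\langle\phi,w\rangle_+\big\|_{L^q(\mu)}\le2+He^{-L/q}\le3,\qquad\mathbb E_\mu\langle\phi,w\rangle=1.\tag{8}$$

**Step 3: a query rarely depends on $y$.** For any $g\in\mathbb R^p$,
$$\mu\Big\{y:\langle g,\psi(y)\rangle<\min_{\mathcal K_0}\langle g,\cdot\rangle\Big\}<e^{-L}.$$
Otherwise the average of $\psi$ over this set would belong to $\mathcal K_0$ and lie below the minimum. For $y$ outside this set, $\langle g,\cdot\rangle$ has the same minimum on $\mathcal K_y$ as on $\mathcal K_0$, and hence the same minimum on $\mathcal U_y$ as on $\mathcal U_0$.

Now let $w$ minimize a convex function $f$ over $\mathcal U_0$. There is a subgradient $g\in\partial f(w)$ such that $w$ minimizes $\langle g,\cdot\rangle$ over $\mathcal U_0$. Consequently,
$$\mu\{y:w\text{ does not minimize }f\text{ over }\mathcal U_y\}<e^{-L}.\tag{9}$$
The same holds for $\mathcal K_0$ and $\mathcal K_y$. Fix an oracle for $\mathcal U_0$, and let the oracle for $\mathcal U_y$ give the same answer whenever that answer is valid.

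**Step 4: the distributions.** Put
$$\rho=\min(1,p_T\tau),\qquad\lambda=\sigma\rho^{-1/q}/10.$$
Under $P_0$, let $Z=0$ with probability $1-\rho$, and otherwise $Z=\lambda\phi(x)$ with $x\sim\mu$. The set $S_y=\{z:\langle z,\psi(y)\rangle>0\}$ has $P_0(S_y)\le\rho\omega$.

Let $\kappa=0$ if $\varepsilon\ge\log(1/\delta)/n$, and $\kappa=e^{-L}$ otherwise. The inlier law $P_y$ has density
$$\frac{dP_y}{dP_0}=c_y\big(\mathbf 1_{S_y^c}+\kappa\mathbf 1_{S_y}\big),$$
where the normalizing constant satisfies $1\le c_y\le2$. Write $\mathcal R_y$ for the corresponding risk. Since $\kappa H^q\le1$,
$$\mathbb E_{P_y}\,\ell(\psi(y),Z)^q\le2\rho\omega\lambda^q,\qquad\mathcal R_y(\psi(y))\le2\rho\omega\lambda\le\rho\lambda/8.\tag{10}$$
By (8), (10) and convexity, every $u\in\mathcal U_y$ satisfies
$$\|\ell(u,Z)\|_{L^q(P_y)}\le(2\rho)^{1/q}\lambda\,(3+1/4)\le\sigma/2.\tag{11}$$
Assumption 1 thus holds.

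Next, take $u=w+v\in\mathcal U_0$, with $w\in\mathcal K_0$ and $\|v\|\le r$. By (7), (8) and the Cauchy–Schwarz inequality,
$$\mathcal R_y(u)\ge\rho\lambda\Big(\mathbb E_\mu\big[\langle\phi,w\rangle_+\mathbf 1\{A(\cdot,y)\le0\}\big]-\tfrac14\Big)\ge\rho\lambda\big(1-3\sqrt\omega-\tfrac14\big)\ge\frac{\rho\lambda}2.\tag{12}$$
By (10) and (12), any output in $\mathcal U_0$ has excess risk at least $3\rho\lambda/8\ge\sigma\rho^{1-1/q}/30$. An output outside $\mathcal U_y$ has infinite excess risk. In both cases (2) holds.

**Step 5: the algorithm fails.** Draw the sample from $P_0^{\otimes n}$, and draw $y\sim\mu$ independently. Run the algorithm with the oracle of $\mathcal U_0$. Its queries and its output $\hat u$ are independent of $y$.

Apply (9) to these queries and to the function $\|\cdot-\hat u\|^2$. With probability at least $1-(T+1)e^{-L}\ge3/4$, the run on $\mathcal U_y$ is identical and $\hat u$ has the same projection on both bodies. In that case $\hat u\in\mathcal U_0$ or $\hat u\notin\mathcal U_y$.

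The number $W$ of observations in $S_y$ has mean at most $n\rho\omega\le n\tau/L^2$. By Markov's inequality, $W\le n\tau/(10L)$ with probability at least $3/4$. We can therefore fix $y$ so that the event
$$\mathcal F=\big\{\text{the run on }\mathcal U_y\text{ satisfies (2), and }W\le n\tau/(10L)\big\}$$
has probability at least $1/2$ when the sample has law $P_0^{\otimes n}$.

*Case $\varepsilon\ge\log(1/\delta)/n$.* Here $P_y=P_0(\cdot\mid S_y^c)$, and $W\le\varepsilon n$ on $\mathcal F$. Start from a clean $P_y$-sample and mark each index independently with probability $P_0(S_y)$. Replacing the marked observations by independent draws from $P_0(\cdot\mid S_y)$ produces a $P_0$-sample, with $W$ equal to the number of marks. Let the adversary make this replacement when there are at most $\varepsilon n$ marks, and do nothing otherwise. Assumption 2 holds, and (2) has probability at least $1/2$.

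*Case $\varepsilon<\log(1/\delta)/n$.* Use no outliers. On $\mathcal F$, the density of $P_y^{\otimes n}$ with respect to $P_0^{\otimes n}$ is at least $e^{-LW}\ge e^{-n\tau/10}\ge\delta^{1/5}$. So (2) has probability at least $\delta^{1/5}/2>\delta$. ∎

### B.5. Proof of Theorem 2

Keep the preceding construction, and use the convex loss
$$\tilde\ell_y(u,z)=\max\Big\{\langle u,z\rangle_+,\ \frac\lambda{r^2}\,d_y(u)\Big\},\qquad d_y(u)=\operatorname{dist}(u,\mathcal K_y).$$
Every observation has norm at most $\lambda/(4r)$, and $\mathcal K_y$ lies in the unit ball.

If $d_y(u)>r$, then
$$\langle u,Z\rangle\le(1+d_y(u))\frac\lambda{4r}\le\frac\lambda{r^2}\,d_y(u).$$
The loss is then deterministic, and at least $\lambda/r\ge\rho\lambda$.

If $d_y(u)\le r$, then $u\in\mathcal U_y$, and $\tilde\ell_y(u,Z)-\lambda d_y(u)/r^2$ lies between $0$ and $\langle u,Z\rangle_+$. By (11), its centered $L^q$ norm is at most $\sigma$.

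Assumption 3 therefore holds on all of $\mathbb R^p$. On the unit ball the loss is at most $2\lambda/r^2\le np^4\sigma$, because $\rho\ge1/n$.

The value and a subgradient of $\tilde\ell_y(\cdot,z)$ at $u$ can be computed from $u$, $z$ and the projection of $u$ on $\mathcal K_y$. Use this rule as the oracle. Repeat Step 5, with $\mathcal K_0$ in place of $\mathcal K_y$ in the reference run. With probability at least $3/4$, all query points and the output have the same projections on the two sets, so the runs coincide.

In that case either $\hat u\in\mathcal U_0$ or $d_y(\hat u)>r$. By (12) and the above, its risk is at least $\rho\lambda/2$. The risk at $\psi(y)$, which belongs to the unit ball, is still at most $\rho\lambda/8$. The rest of Step 5 is unchanged. ∎

### B.6. Proof of Theorem 3

If $K\ge n$ or $\Delta>1$, the bounds follow from $\mathcal E\le\sigma$. Assume otherwise, so that $p+\log(1/\delta)\le Cn$. We first suppose that uniform sampling is exact. Each of the five steps discards an event of probability at most $\delta/5$.

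**Step 1: the cuts are balanced.** We use two facts about a convex body whose uniform law has mean zero and identity covariance.

- It lies in $B(0,p+1)$ (Kannan et al., 1995).
- Every halfspace containing a point of norm $\gamma$ contains at least a fraction $1/e-\gamma$ of its volume (Bertsimas and Vempala, 2004).

Put $\mathcal U_t$ in this position by an affine map. Hoeffding's inequality in each coordinate gives
$$\mathbb P\big(\|c_t\|>1/30\big)\le2p\exp\Big(-\frac{m_0}{1800\,p(p+1)^2}\Big)\le\frac\delta{5J}.$$
We may thus assume that, for all $t$, every halfspace containing $c_t$ contains at least a third of $\mathcal U_t$. Then
$$3^{-t}\le\nu(\mathcal U_{t+1})\le(2/3)^t,\qquad\nu(\mathcal U_{J+1})<n^{-p}/2.\tag{13}$$

**Step 2: few scores are large.** We find a deterministic $b$ such that
$$\#\{i:s_i>b\}\le K\quad\text{at every iteration}.\tag{14}$$

If $q=\infty$, continuity in $u$ gives $\sup_{\mathcal U}\ell(\cdot,Z_i^\circ)\le\sigma$ almost surely. Tangent planes lie below the loss, so (14) holds with $b=\sigma$.

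If $q<\infty$, put
$$\rho=p\tau+\frac{p\log n}n,\qquad b_0=\sigma\rho^{-1/q},\qquad b=2pb_0.$$
Let $w$ maximize $a_i$ on $\mathcal U_t$. Since $a_i(c_t)\ge0$, the set $\mathcal C=\mathcal U_t\cap\{a_i\ge0\}$ fills at least a third of $\mathcal U_t$. The set
$$\Big(1-\frac1{2p}\Big)\mathcal C+\frac{w}{2p}$$
is contained in $\mathcal U_t$ and fills at least a sixth of it. On this set, $\ell(\cdot,Z_i)\ge a_i\ge s_i/(2p)$. A similar contraction is used by Bubeck et al. (2017).

Let $W(v)=\#\{i:\ell(v,Z_i^\circ)>b_0\}$. Summing over the unmodified observations gives
$$\#\{i:s_i>b\}\le\varepsilon n+\frac6{\nu(\mathcal U_t)}\int_{\mathcal U_t}W\,d\nu.$$
We bound the integral by a PAC-Bayesian counting argument, in the spirit of Oliveira and Rico (2024). For fixed $v$, the variable $W(v)$ is binomial with mean at most $n\rho$, so $\mathbb Ee^{W(v)}\le e^{2n\rho}$. With probability at least $1-\delta/5$, we therefore have $\int e^Wd\nu\le5e^{2n\rho}/\delta$. Jensen's inequality and (13) then give, for all $t$,
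$$\frac1{\nu(\mathcal U_t)}\int_{\mathcal U_t}W\,d\nu\le2n\rho+\log(5/\delta)+J\log3\le Cn\rho.$$
This proves (14) for $C_0$ large enough.

In both cases, (14) implies that every kept index has $\tilde s_i\le b$, and hence $s_i\le2b$.

**Step 3: some recorded value is small.** Take $\mathcal V$ from Appendix B.2. Call $v\in\mathcal V$ *good* if the inequality of Lemma 1(a) holds at $v$, with truncation level $2b$ and $x=\log(10/\delta)$. By Fubini's theorem and Markov's inequality, the good points fill at least half of $\mathcal V$, except with probability $\delta/5$.

By (13), some good point $v$ belongs to $\mathcal U_t\setminus\mathcal U_{t+1}$ for some $t$. At this iteration, every kept index satisfies $a_i(v)\le\min\{\ell(v,Z_i),2b\}$. Since losses are nonnegative,
$$\bar a_t(c_t)\le\bar a_t(v)\le\widehat{\mathcal R}_{2b}(v)+2b\varepsilon\le\mathcal R(u^*)+C(\sigma\Delta+b\tau).\tag{15}$$

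**Step 4: no recorded value is much below the risk.** Put $\rho_1=K/n+\varepsilon$ and $b_1=\sigma\rho_1^{-1/q}$. At most $\rho_1n$ observations are discarded or modified, so for all $t$,
$$\bar a_t(c_t)=\frac1n\sum_{i\text{ kept}}\ell(c_t,Z_i)\ge\widehat{\mathcal R}_{b_1}(c_t)-\rho_1b_1.$$

Condition on the samples, on the earlier iterations and on all but one of the points averaged in $c_t$. Then $c_t$ is uniform on a translate of $\mathcal U_t/m_0$. If the earlier cuts were balanced, its density with respect to $\nu$ is at most $\Gamma=m_0^p3^J$.

Apply (5) on this event, using Lemma 1(b) with $x=\log(5J\Gamma/\delta)\le Cn\Delta^2$. Except with probability $\delta/5$, we obtain for all $t$
$$\bar a_t(c_t)\ge\mathcal R(c_t)-2\sigma\rho_1^{1-1/q}-C\sigma\Delta.$$
The output has the smallest recorded value, so (15) gives
$$\mathcal E(\hat u)\le C\Big[b\tau+\sigma(K/n+\varepsilon)^{1-1/q}+\sigma\Delta\Big].\tag{16}$$

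For $q=\infty$, this is (4). For $q<\infty$, we have $b\tau\le2\sigma\rho^{1-1/q}$, $K/n+\varepsilon\le C\rho$ and $\rho^{1-1/q}\le(p\tau)^{1-1/q}+\Delta$. This gives (3).

**Step 5: implementation.** Projection on $\mathcal U$ provides a separation oracle for $\mathcal U_t$. By Step 1, the slab between $c_t$ and any supporting hyperplane of $\mathcal U_t$ contains a third of its volume. Hence $\mathcal U_t\supset B(c_t,r_t)$ with
$$r_t=\frac{\operatorname{vol}(\mathcal U_t)}{3(2D)^{p-1}}.$$
By (13), $\log(D/r_t)$ is polynomially bounded.

For a body with a separation oracle and such inner and outer radii, two standard tools run in time polynomial in $p$, $\log(D/r_t)$ and $\log(1/\beta)$.

- The ellipsoid method finds a feasible point maximizing $\langle g,\cdot\rangle$ up to $\beta r_t\|g\|$ (Grötschel et al., 1988).
- After ellipsoidal rounding, hit-and-run samples within total variation $\beta$ of the uniform law (Lovász and Vempala, 2006).

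Since $s_i\ge r_t\|g_i\|$, the first tool with $\beta=1/2$ computes the scores. The second, with $\beta=\delta/(5Jm_0)$, changes the failure probability by at most $\delta/5$. If the resulting time bound is exceeded, which happens only on an event already discarded, the algorithm returns $u_0$. ∎

**Remark 1.** Suppose that $q=2$ and the loss is affine on $\mathcal U$. The Cauchy–Schwarz inequality, in the metric given by the second moments of its $p+1$ coefficients, yields $\mathbb E\sup_{\mathcal U}\ell(\cdot,Z)^2\le(p+1)\sigma^2$. With $\rho=\tau\sqrt p$, a binomial bound then gives (14) for $K=\lceil C_0n\rho\rceil$ and $b=\sigma\sqrt{(p+1)/\rho}$. Inequality (16) becomes $\mathcal E(\hat u)\le C\sigma(p^{1/4}\sqrt\tau+\Delta)$. No instance with an affine loss can therefore give the exponent in Theorem 1.

### B.7. Proof of Proposition 3

Put
$$\zeta=\frac1{nG},\qquad s=\lceil C_0p\log(nG)\rceil,\qquad K=\lceil C_0n\tau\rceil,\qquad B=\lfloor n/K\rfloor.$$
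For $c$ small enough, $B\ge2s$ and $K+s\le n$. Moreover, $s/B\le Cp\tau\log(nG)$.

**The candidates.** Split the sample into $K$ blocks of size $B$. On each block, let $\Phi(u)$ be the average of the $B-s$ largest losses at $u$. This function is convex and nonnegative.

In polynomially many steps, the ellipsoid method finds $\tilde u\in\mathcal U$ with $\nu\{\Phi<\Phi(\tilde u)\}<\zeta^p/2$, because this sublevel set stays inside the current ellipsoid. The points $(1-\zeta)u^*+\zeta v$ with $v\in\mathcal U$ and $\Phi(v)\le2\int\Phi\,d\nu$ have measure at least $\zeta^p/2$. Hence
$$\Phi(\tilde u)\le\Phi(u^*)+2\zeta\int\Phi\,d\nu.$$
The candidate of the block is $u'=(1-\zeta)\tilde u+\zeta v$, with a fresh $v\sim\nu$. Its conditional density with respect to $\nu$ is at most $\zeta^{-p}$.

**A clean block succeeds with probability $1/2$.** Fix $u$, and let $\xi_i=\ell(u,Z_i^\circ)-\mathcal R(u)$ for $i$ in the block. The Cauchy–Schwarz inequality on the $s$ omitted terms gives
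$$\Phi(u)-\mathcal R(u)\le\frac2B\Big(\Big|\sum\xi_i\Big|+\Big(s\sum\xi_i^2\Big)^{1/2}\Big).$$
The right side has mean at most $4\sigma\sqrt{s/B}$. Also $\mathbb E\Phi(u)\le2G\sigma$. Therefore
$$\mathbb E\big(\Phi(u')-\mathcal R(u^*)\big)_+\le4\sigma\sqrt{s/B}+6\sigma/n.$$
So $\Phi(u')\le\mathcal R(u^*)+C\sigma\sqrt{s/B}$ with probability at least $3/4$.

For the other direction, fix $u$ again and clip $\xi_i$ to $\bar\xi_i\in[-b,b]$, where $b=2\sigma\sqrt{B/s}$. By the binomial and Bernstein inequalities, with probability at least $1-2e^{-s/2}$:

- at most $s$ of the $\xi_i$ are below $-b$;
- $\sum\bar\xi_i\ge-C\sigma\sqrt{Bs}$, where we use $|\mathbb E\bar\xi_i|\le\sigma^2/b$.

On this event every retained term satisfies $\xi_i\ge\bar\xi_i$, so the retained terms sum to at least $\sum\bar\xi_i-sb$. Thus $\Phi(u)\ge\mathcal R(u)-C\sigma\sqrt{s/B}$. By (5), this holds at $u'$ except with probability $2\zeta^{-p}e^{-s/2}\le1/4$.

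Altogether, $\mathcal E(u')\le C\sigma\sqrt{s/B}$ with probability at least $1/2$.

**Selection.** Consider the same procedure run on the clean blocks, with the same internal randomness. The successes are independent, so at least $K/4>\varepsilon n$ blocks succeed, except with probability $e^{-K/8}$. One of these blocks contains no outlier, so its candidate is also produced on the observed sample.

Return the candidate with the smallest MoM risk estimate, computed with $K+s$ blocks. By Lemma 1(c) and (5), all $K$ estimates are accurate to $4\sigma\sqrt{(K+s)/n}\le C\sigma\sqrt{s/B}$, except with probability $K\zeta^{-p}e^{-(K+s)/32}$.

For $C_0$ large enough, each of these two exceptional probabilities is at most $\delta/3$. Approximate sampling, as in Appendix B.6, accounts for the last $\delta/3$. The output then satisfies $\mathcal E(\hat u)\le C\sigma\sqrt{s/B}\le C\sigma\sqrt{p\tau\log(nG)}$. ∎
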